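# AN OUTPUT-SENSITIVE ALGORITHM FOR LISTING ELEMENTS OF THE CLARKE GENERALIZED GRADIENT OF A SMOOTH COMPOSITION OF MAX-TYPE FUNCTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $f(x)=g(x,\max_{j\in J_1}f_{1j}(x),\dots,\max_{j\in J_m}f_{mj}(x))$, where the sets $J_i$ are finite and $g$ and the $f_{ij}$ are continuously differentiable. At a given point, the gradients of the linear pieces of the directional derivative form a finite subset $G$ of the Clarke generalized gradient. Gao's algorithm finds one element of $G$. We give a deterministic algorithm which, for any $K\ge2$, finds at least $K$ distinct elements of $G$ or else all of $G$. It uses $N^{O(\log N\log^4K)}$ linear feasibility tests, where $N$ counts the active inner functions. Thus $G$ can be listed at a cost quasi-polynomial in the sizes of the input and the output, in any dimension and without convexity, monotonicity or nondegeneracy assumptions. If the $f_{ij}$ are affine, or if $f$ is Clarke regular at the point, this determines the whole generalized gradient.

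*Key words:* Nonsmooth optimization, Clarke generalized gradient, Max-type function, Output-sensitive enumeration.

## 1. Introduction

We consider functions of the form

$$f(x)=g\Big(x,\max_{j\in J_1}f_{1j}(x),\dots,\max_{j\in J_m}f_{mj}(x)\Big),\qquad x\in\mathbf R^n,\tag{1.1}$$

with finite index sets $J_i$ and continuously differentiable $g$ and $f_{ij}$. Fix a point $\bar x$ and write $\partial f(\bar x)$ for the Clarke generalized gradient [2]. One element of this set is enough for a subgradient step, but it does not in general tell whether $\bar x$ is stationary. Our subject is the cost of finding many elements.

Among the indices that attain the $i$-th maximum at $\bar x$, keep one for each distinct gradient, and call the resulting set $\bar J_i$. Put

$$a_{ij}=\nabla f_{ij}(\bar x)\quad(j\in\bar J_i),\qquad N=\sum_{i=1}^m|\bar J_i|.$$

We assume $N\ge2$, since the case $N=1$ is trivial. Let $c_0\in\mathbf R^n$ and $c_1,\dots,c_m\in\mathbf R$ be the partial derivatives of $g$ at the argument corresponding to $\bar x$. A tuple $(j_1,\dots,j_m)\in\prod_i\bar J_i$ is *consistent* if the system

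$$(a_{it}-a_{ij_i})^Ty<0,\qquad t\in\bar J_i\setminus\{j_i\},\quad i=1,\dots,m,$$

has a solution $y\in\mathbf R^n$. Define

$$G=\Big\{c_0+\sum_{i=1}^mc_ia_{ij_i}\ \Big|\ (j_1,\dots,j_m)\text{ is consistent}\Big\}.\tag{1.2}$$

This is the set of gradients of the linear pieces of the directional derivative

$$f'(\bar x;y)=c_0^Ty+\sum_{i=1}^mc_i\max_{j\in\bar J_i}a_{ij}^Ty.\tag{1.3}$$

We start from two results of Gao and Xia and of Gao.

**Theorem 1.1** ([7]; see [6, Theorem 1.3]). *$G\subset\partial f(\bar x)$.*

**Theorem 1.2** ([6, Theorem 2.2 and the following remark]). *One element of $G$ can be found with at most $N$ linear feasibility tests.*

First-order data cannot certify any element outside $\operatorname{co}G$. Indeed, linearizing the $f_{ij}$ preserves these data and makes the generalized gradient equal to $\operatorname{co}G$ (see Corollary 2.1).

Finding one element has since become cheaper. Huang and Ma [10] and Horta and Roshchina [9] use lexicographic selection in place of feasibility tests, for max-type maps and their differences. Lexicographic differentiation covers much more general compositions [14, 15]. For programs built from a library satisfying a constraint qualification, the randomized method of Kakade and Lee [12] costs a constant multiple of one function evaluation.

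Less is known about finding many distinct elements. Testing every tuple, as in [7], takes $\prod_i|\bar J_i|$ tests. Gao [6] suggests restarting his algorithm with different first indices, but the outputs may coincide and need not exhaust $G$. Differentiating all combinations of branches, as in [11], gives a superset of $G$ at exponential cost.

The consistent tuples correspond to the vertices of the Minkowski sum $\sum_i\operatorname{co}\{a_{ij}\mid j\in\bar J_i\}$, so Fukuda's algorithm [5] lists them at polynomial cost per tuple. This solves the problem when $c_1,\dots,c_m$ have the same sign. Emiris, Fisikopoulos and Gärtner [3] obtain polynomial total time for signed Minkowski sums in which the subtracted polytopes are summands; in that situation (1.3) is convex. With arbitrary signs, (1.3) can be nonconvex, and exponentially many tuples can give the same gradient (Example 2.1). For arbitrarily nested maxima, even finding two distinct Clarke subgradients, or recognizing that there is only one, is NP-hard [1, Theorem 4].

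We extend Theorem 1.2 from one element to any prescribed number. For every function (1.1) and every $K\ge2$, Theorem 2.2 finds at least $K$ distinct elements of $G$, or else all of $G$, with

$$N^{O(\log N\,\log^4K)}\tag{1.4}$$

linear feasibility tests. The implied constant is absolute. To our knowledge, no bound subexponential in $N+|G|$ was previously available for listing $G$ with arbitrary signs and unrestricted dimension. The exponent is large, and the polynomial methods of [3, 5] remain preferable where they apply.

Our search detects every polynomial of low degree that is nonzero somewhere on $G$. This alone does not give (1.4), because separating one of $K$ points from the others may require degree $K-1$. The main step shows that degree $O(\log^2K)$ suffices within suitable affine slices and layers of $G$. These slices can be used because a gradient jumps only in the direction normal to a kink.

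Several tools are borrowed. Branching according to frequency follows Fredman and Khachiyan [4], and iterated jumps along flags go back to Varchenko and Gel'fand [18]. Lemma 2.4 combines the derivative argument for the joints problem [13, 17] with Kronecker's device of differentiating with respect to a generic projection (see [8]).

## 2. The Algorithm and Supporting Theorems

We prove four lemmas and a vanishing theorem, and then give the algorithm. Throughout, $r\ge1$ is an integer and $D=r^2$.

Let $\mathcal B$ be the set of vectors $a_{it}-a_{ij}$ with $t,j\in\bar J_i$, $t\ne j$, $1\le i\le m$. Let $\mathcal H$ be the set of hyperplanes $b^\perp$ with $b\in\mathcal B$. Then $|\mathcal H|+1\le N^2$. Choose a positive side of each hyperplane.

The *sign vector* of $y$ is $(\operatorname{sign}b^Ty)_{b\in\mathcal B}$. We write $y\circ z$ for $y+\varepsilon z$ with $\varepsilon>0$ sufficiently small. Its sign vector is obtained from that of $y$ by filling the zero entries from that of $z$. Only sign vectors will matter, and on them the operation $\circ$ is associative.

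**Definition 2.1.** A *flat* is an intersection of members of $\mathcal H$, including $\mathbf R^n$ itself. A point $y$ of a flat $X$ is *generic in $X$* if $b^Ty\ne0$ for every $b\in\mathcal B\setminus X^\perp$. Let $F(X)$ be the space of real functions on the generic points of $X$ that depend only on the sign vector.

Let $Y$ be a flat and $u\in F(Y)$. For a flat $X\subset Y$ and a point $z$ generic in $Y$, the *trace* $u|_X^z\in F(X)$ is

$$u|_X^z(y)=u(y\circ z).$$

For $H\in\mathcal H$ not containing $Y$, the *jump* $\delta_Hu\in F(Y\cap H)$ is

$$\delta_Hu(y)=u(y\circ v)-u(y\circ(-v)),$$

where $v\in Y$ lies strictly on the positive side of $H$.

The jump does not depend on $v$, since linear forms vanishing on $Y\cap H$ are proportional on $Y$. Taking $v$ generic shows that a jump is a difference of two traces. By associativity, a trace of a trace is a trace.

Consider the closed cones

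$$C_{ij}=\{y\mid (a_{it}-a_{ij})^Ty\le0\text{ for all }t\in\bar J_i\}.$$

A generic point of $\mathbf R^n$ lies in exactly one $C_{ij}$ for each $i$, and so selects a consistent tuple. Every consistent tuple arises in this way, because its solution set is open. Hence $G$ is the set of values, at generic points, of

$$\Phi=c_0+\sum_{i=1}^m\sum_{j\in\bar J_i}c_ia_{ij}\mathbf 1_{C_{ij}}.$$

For $\xi\in G$, let $u_\xi\in F(\mathbf R^n)$ be the indicator of $\{\Phi=\xi\}$. Let $\mathcal P$ be the list of the $N^D$ intersections $C_{i_1j_1}\cap\dots\cap C_{i_Dj_D}$, with repetitions allowed.

**Definition 2.2.** A *region* is a pair $(X,R)$, where $X$ is a flat and $R$ is a nonempty subset of $X$ defined by strict inequalities $b^Ty<0$ with $b\in\mathcal B$. A hyperplane $H\in\mathcal H$ *cuts* $R$ if $R$ has points strictly on both sides of $H$. The two parts of $R\setminus H$ are then the *halves* of $R$. Such a hyperplane allows two kinds of *moves*.

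- A *side move* passes to $(X,R')$, where $R'$ is one half. It leaves functions unchanged. It *removes* each $P\in\mathcal P$ that does not meet $R'$.
- A *wall move* passes to $(X\cap H,R\cap H)$. It replaces $u\in F(X)$ by $\delta_Hu$. It *removes* each $P\in\mathcal P$ that meets both halves of $R$.

A *round* is a finite sequence of moves in which every member of $\mathcal P$ is removed at least once.

The linear operator induced on functions by a sequence of moves is denoted by $\Delta$. Statements about a function "on $R$" refer to the points of $R$ that are generic in $X$. Since $R$ is open in $X$, two functions that agree on $R$ still agree on the new region after a move.

Suppose that a sequence of moves visits the distinct flats $X=X_0\supset X_1\supset\dots\supset X_\ell=X'$. A *lift* of the sequence is any $\mathbf H=(H_1,\dots,H_\ell)\in\mathcal H^\ell$ with $X_{t-1}\cap H_t=X_t$ for all $t$. For a lift, put

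$$Y_0=\mathbf R^n,\qquad Y_t=H_1\cap\dots\cap H_t,\qquad E_{\mathbf H}=Y_\ell^\perp .$$

We have $X_{t-1}\subset Y_{t-1}$, so $H_t$ does not contain $Y_{t-1}$. Thus $\delta_{\mathbf H}=\delta_{H_\ell}\cdots\delta_{H_1}$ is a well-defined operator from $F(\mathbf R^n)$ to $F(Y_\ell)$. Since $X'=X\cap Y_\ell$, counting dimensions gives

$$X'^\perp=X^\perp\oplus E_{\mathbf H}.\tag{2.1}$$

**Lemma 2.1.** *Let $(X,R)$ be a region, and let $u\in F(X)$ be nonconstant on $R$. Then there is an $H\in\mathcal H$ cutting $R$ such that $\delta_Hu$ is nonzero somewhere on $R\cap H$.*

*Proof.* Join two generic points of $R$ with different values by a segment. Perturb one endpoint, without changing its signs, so that the segment misses all flats of codimension at least two in $X$. The value of $u$ changes where the segment crosses some hyperplane $H$. The crossing point lies in $R$ by convexity, and it is generic in $X\cap H$. ∎

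The next lemma changes the order of traces and jumps.

**Lemma 2.2.** *Let a sequence of moves, with operator $\Delta$, lead from the flat $X$ to the flat $X'$. Let $z$ be generic in $\mathbf R^n$. Then the operator $u\mapsto\Delta(u|_X^z)$ on $F(\mathbf R^n)$ is a finite sum of operators*

$$u\mapsto\pm(\delta_{\mathbf H}u)|_{X'}^{z'},$$

*where $\mathbf H$ is a lift of the sequence and $z'$ is generic in the corresponding flat $Y_\ell$.*

*Proof.* We use induction on the number of wall moves. If there is none, there is nothing to prove. For the inductive step it suffices to establish the following statement. Let $Z'\subset Z\subset Y$ be flats, with $Z'$ of codimension one in $Z$, and let $z$ be generic in $Y$. Then, for $u\in F(Y)$, the jump of $u|_Z^z$ across $Z'$ is a finite sum of terms $\pm(\delta_Hu)|_{Z'}^{z'}$ with $Z\cap H=Z'$, where the signs, the hyperplanes and the points $z'$ do not depend on $u$.

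Choose $v$ generic in $Z$. Perturb $z$ in $Y$, preserving its signs, so that the line $z+\mathbf Rv$ misses every flat $W\subset Y$ of codimension at least two in $Y$. This is possible because each $W+\mathbf Rv$ is a proper subspace of $Y$. For $y$ generic in $Z'$, consider the step function

$$\tau\longmapsto u\big(y\circ(z+\tau v)\big).$$

Its limits as $\tau\to\pm\infty$ are $u(y\circ(\pm v)\circ z)$. Up to a fixed sign, their difference is the required jump at $y$.

If $b\in\mathcal B$ does not vanish on $Z'$, its sign at $y\circ(z+\tau v)$ is determined by $y$. If $b$ vanishes on $Z$, its sign is determined by $z$. Hence the step function changes only where the line crosses a hyperplane $H$ with $Z\cap H=Z'$. The crossing point $z'$ is generic in $Y\cap H$, and the change there is $\pm\delta_Hu(y\circ z')$. The crossing points and the signs do not depend on $y$ or $u$. Summing over the distinct crossing points proves the statement. ∎

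**Lemma 2.3.** *Let $\mathbf H$ be a lift of a round that ends at $(X',R')$. Let $z$ be generic in $Y_\ell$, and let $q$ be a polynomial on $\mathbf R^n$ of degree at most $D$. Then*

$$\big(\delta_{\mathbf H}\,q(\Phi)\big)\big|_{X'}^z=0\quad\text{on }R'.\tag{2.2}$$

*Moreover, for every $\xi\in G$,*

$$\sum_{\zeta\in G\cap(\xi+E_{\mathbf H})}q(\zeta)\,(\delta_{\mathbf H}u_\zeta)|_{X'}^z=0\quad\text{on }R'.\tag{2.3}$$

*Proof.* Expand $q(\Phi)$, and pad shorter products using $\sum_j\mathbf 1_{C_{1j}}=1$. This writes $q(\Phi)$ as a linear combination of the functions $\mathbf 1_P$ with $P\in\mathcal P$. It is therefore enough to prove (2.2) with $\mathbf 1_P$ in place of $q(\Phi)$.

Regard $\mathbf 1_P$ as a function on $Y_{t-1}$. Let $y$ be generic in $Y_t$, and fix $v\in Y_{t-1}\setminus Y_t$. The inequalities $b^Ty\le0$ that define $P$ are of three types.

1. If $b$ does not vanish on $Y_t$, the inequality has the same truth value at $y$ and at $y\circ(\pm v)$.
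2. If $b$ vanishes on $Y_{t-1}$, the inequality holds at all three points.
3. Otherwise it holds at $y$ and at exactly one of $y\circ(\pm v)$, and which one does not depend on $y$.

It follows that $\delta_{H_t}\mathbf 1_P=\theta_t\mathbf 1_P$ on $Y_t$, for a constant $\theta_t\in\{0,1,-1\}$. If $P\cap Y_{t-1}$ has points strictly on both sides of $H_t$, the third type is absent and $\theta_t=0$. Iterating, we get

$$\delta_{\mathbf H}\mathbf 1_P=\theta_1\cdots\theta_\ell\,\mathbf 1_P\quad\text{on }Y_\ell.$$

The round removes $P$. If it does so at the $t$-th wall move, then $P$ has points of $X_{t-1}\subset Y_{t-1}$ strictly on both sides of $X_t=X_{t-1}\cap H_t$. Hence $\theta_t=0$. If it does so at a side move, then $P\cap R'=\emptyset$, because the regions are nested. As $P$ is closed, $y\circ z\notin P$ for $y\in R'$. This proves (2.2).

Now let $y\in R'$ be generic in $X'$, and put $y'=y\circ z$, which is generic in $Y_\ell$. The number $\delta_{\mathbf H}u(y')$ is a signed sum of values of $u$ at generic points of $\mathbf R^n$ of the form $y'\circ w$. Suppose that two of these points select the indices $j$ and $t$ in the $i$-th maximum. Both indices attain that maximum at $y'$, so $(a_{it}-a_{ij})^Ty'=0$. By genericity, $a_{it}-a_{ij}\in E_{\mathbf H}$.

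Thus the values of $\Phi$ at all these points lie in a single coset of $E_{\mathbf H}$. Multiplying $q(\Phi)$ by the indicator of $\{\Phi\in\xi+E_{\mathbf H}\}$ therefore multiplies its iterated jump at $y'$ by $0$ or by $1$. So (2.3) follows from (2.2). ∎

To use (2.3), we need a polynomial of low degree that singles out $\xi$. The next lemma provides one, up to an ordering of the points in layers. It holds for any finite subset of $\mathbf R^n$. Let $h_r(G)$ be the dimension of the space of restrictions to $G$ of polynomials of degree at most $r$.

**Lemma 2.4.** *Suppose that $h_r(G)<\binom{2r}{r}$. Then there are a partition $G=G_1\cup\dots\cup G_r$, with empty parts allowed, and subspaces $T_\xi\subset\mathbf R^n$ of dimension at most $r$ for $\xi\in G$, with the following property. If $\xi\in G_e$ and $E$ is a subspace with $E\cap T_\xi=\{0\}$, then some polynomial $q$ of degree at most $D$ satisfies $q(\xi)\ne0$ and vanishes at all other points of*

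$$(G_e\cup\dots\cup G_r)\cap(\xi+E).$$

*Proof.* Let $V\subset\mathbf R^G$ be the space of restrictions, so that $\dim V=h_r(G)$. Let $\Lambda$ be an $r\times n$ matrix of indeterminates. For each exponent $\alpha\in\mathbf Z_{\ge0}^r$ with $|\alpha|\le r$, the vector $((\Lambda\zeta)^\alpha)_{\zeta\in G}$ is a polynomial in $\Lambda$ with coefficients in $V$. There are $\binom{2r}{r}$ such vectors, so they are linearly dependent over the field $\mathbf R(\Lambda)$. Clearing denominators gives a nonzero polynomial $p(\Lambda,w)$, of degree at most $r$ in $w=(w_1,\dots,w_r)$, such that

$$p(\Lambda,\Lambda\zeta)\equiv0\qquad\text{for every }\zeta\in G.$$

Put $\zeta$ in $G_e$ if $e$ is the least order $|\alpha|$ for which $(\partial_w^\alpha p)(\Lambda,\Lambda\zeta)$ is a nonzero polynomial in $\Lambda$. We have $1\le e\le r$, since some derivative of top order in $w$ is a nonzero polynomial in $\Lambda$ alone.

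Fix $\xi\in G_e$. Choose a derivative $\tilde p=\partial_w^\alpha p$ of order $e-1$, an index $\mu$ and a real matrix $\Lambda_0$ such that

$$\frac{\partial\tilde p}{\partial w_\mu}(\Lambda_0,\Lambda_0\xi)\ne0.$$

Define

$$\gamma(w)=\frac{\partial\tilde p}{\partial w_\mu}(\Lambda_0,w),\qquad \psi_l(w)=-\frac{\partial\tilde p}{\partial\Lambda_{\mu l}}(\Lambda_0,w),\quad l=1,\dots,n.$$

Then $\deg\gamma\le r-1$ and $\deg\psi_l\le r$. For $\zeta\in G_e\cup\dots\cup G_r$ we have $\tilde p(\Lambda,\Lambda\zeta)\equiv0$. Differentiating this identity with respect to each $\Lambda_{\mu l}$ and setting $\Lambda=\Lambda_0$ gives

$$\gamma(\Lambda_0\zeta)\,\zeta=\psi(\Lambda_0\zeta).\tag{2.4}$$

Put $w_0=\Lambda_0\xi$. By (2.4), the polynomial map $\psi(w)-\gamma(w)\xi$ vanishes at $w_0$. It therefore equals $A(w)(w-w_0)$ for an $n\times r$ polynomial matrix $A$ of degree at most $r-1$. Thus, for $\zeta\in G_e\cup\dots\cup G_r$ and $w=\Lambda_0\zeta$,

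$$\gamma(w)(\zeta-\xi)=A(w)\Lambda_0(\zeta-\xi).\tag{2.5}$$

Let $T_\xi$ be the column space of $A(w_0)$.

Given $E$ with $E\cap T_\xi=\{0\}$, choose a linear map $\Pi:\mathbf R^n\to\mathbf R^n$ that is the identity on $E$ and zero on $T_\xi$. Set

$$q(\zeta)=\gamma(w)\det\big(\gamma(w)I_r-\Lambda_0\Pi A(w)\big),\qquad w=\Lambda_0\zeta.$$

Its degree is at most $(r+1)(r-1)\le D$. Since $\Pi A(w_0)=0$, we have $q(\xi)=\gamma(w_0)^{r+1}\ne0$.

Let $\zeta\ne\xi$ lie in $(G_e\cup\dots\cup G_r)\cap(\xi+E)$. If $\gamma(w)=0$, then $q(\zeta)=0$. Otherwise (2.5) shows that $\omega=\Lambda_0(\zeta-\xi)$ is nonzero. Applying $\Lambda_0\Pi$ to (2.5) gives $\gamma(w)\omega=\Lambda_0\Pi A(w)\omega$. The determinant vanishes, and again $q(\zeta)=0$. ∎

**Theorem 2.1.** *Let $r(r+1)$ consecutive rounds lead from $(\mathbf R^n,\mathbf R^n)$ to $(X^*,R^*)$, and let $\Delta$ be their operator.*

*(i) For every polynomial $q$ of degree at most $D$, we have $\Delta q(\Phi)=0$ on $R^*$.*

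*(ii) If $h_r(G)<\binom{2r}{r}$, then $\Delta u_\xi=0$ on $R^*$ for every $\xi\in G$.*

*Proof.* (i) The hyperplanes of the wall moves in the first round form a lift whose flat $Y_\ell$ is the final flat of that round. By (2.2), the function vanishes on the region reached after that round. Later moves preserve this.

(ii) Take the layers and subspaces of Lemma 2.4. For a region $(X,R)$ and $0\le e\le r$, let $W_e$ be the space of functions in $F(X)$ that agree on $R$ with a linear combination of traces

$$u_\zeta|_X^z,\qquad \zeta\in G_1\cup\dots\cup G_e,\quad z\text{ generic in }\mathbf R^n.$$

In particular, $W_0$ consists of the functions that vanish on $R$. A move takes a trace of $u_\zeta$ to a linear combination of traces of the same $u_\zeta$. Hence it maps $W_e$ into the space $W_e$ of the new region.

We claim that any $r+1$ consecutive rounds map $W_e$ into $W_{e-1}$ for $e\ge1$. By linearity, it suffices to follow a single trace of $u_\xi$ with $\xi\in G_e$.

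As the flat $X$ shrinks, the subspace $T_\xi\cap X^\perp$ can only grow, and its dimension is at most $r$. So at least one of the $r+1$ rounds, say from $(X,R)$ to $(X',R')$, satisfies

$$T_\xi\cap X'^\perp=T_\xi\cap X^\perp.\tag{2.6}$$

At the start of this round, our function is a linear combination of traces of $u_\xi$. By Lemma 2.2, at its end the function is a linear combination of terms $(\delta_{\mathbf H}u_\xi)|_{X'}^z$, where $\mathbf H$ is a lift of this round.

For every such lift, (2.1) and (2.6) give

$$E_{\mathbf H}\cap T_\xi\subset E_{\mathbf H}\cap X^\perp=\{0\}.$$

Take the polynomial $q$ of Lemma 2.4 for $E=E_{\mathbf H}$. Then (2.3) becomes

$$q(\xi)\,(\delta_{\mathbf H}u_\xi)|_{X'}^z=-\sum_{\zeta\in(G_1\cup\dots\cup G_{e-1})\cap(\xi+E_{\mathbf H})}q(\zeta)\,(\delta_{\mathbf H}u_\zeta)|_{X'}^z\quad\text{on }R'.$$

Each term on the right is a linear combination of traces of $u_\zeta$, and $q(\xi)\ne0$. So our function lies in $W_{e-1}$ after this round, and it stays there. This proves the claim.

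Every $u_\xi$ starts in $W_r$. Applying the claim $r$ times gives $\Delta u_\xi\in W_0$. ∎

We now describe the algorithm. It uses a recursive procedure whose arguments are a region, a sublist $\mathcal Q$ of $\mathcal P$, and the number $\nu$ of rounds that remain. The procedure returns a set of generic points of the flat, stored as sign vectors.

**Procedure** $\operatorname{Visit}(X,R,\mathcal Q,\nu)$.

*Step A.* If $\mathcal Q$ is empty, replace $\nu$ by $\nu-1$ and $\mathcal Q$ by $\mathcal P$. If now $\nu=0$, return the empty set.

*Step B.* While some $H\in\mathcal H$ cuts $R$ so that one half $R'$ meets at most $\frac23|\mathcal Q|$ members of $\mathcal Q$, collect the points returned by

$$\operatorname{Visit}\big(X,R',\{P\in\mathcal Q\mid P\cap R'\ne\emptyset\},\nu\big),$$

and then replace $R$ by the other half. The list $\mathcal Q$ of the current call is not changed.

*Step C.* Collect one point $v\in R$ that is generic in $X$.

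*Step D.* For each $H\in\mathcal H$ that cuts $R$, let $\mathcal Q_H$ consist of the members of $\mathcal Q$ that do not meet both halves. For each point $y$ returned by $\operatorname{Visit}(X\cap H,R\cap H,\mathcal Q_H,\nu)$, collect $y\circ v$ and $y\circ(-v)$. Finally, return all collected points.

**Algorithm 2.1.**

*Step 0.* Given $\bar x$ and an integer $K\ge2$, put $r=\lceil\log_2K\rceil$ and $D=r^2$.

*Step 1.* Compute the sets $\bar J_i$ and the vectors $a_{ij}$. Form $\mathcal H$ and $\mathcal P$.

*Step 2.* Compute $\Omega=\operatorname{Visit}(\mathbf R^n,\mathbf R^n,\mathcal P,r(r+1))$.

*Step 3.* Compute $c_0,\dots,c_m$, and output $S=\{\Phi(y)\mid y\in\Omega\}$.

**Theorem 2.2.** *For every function (1.1), every point $\bar x$ and every $K\ge2$, Algorithm 2.1 terminates with a set $S\subset G\subset\partial f(\bar x)$ such that*

$$|S|\ge\min\{K,|G|\}.$$

*In particular, if $|S|<K$, then $S=G$. The number of linear feasibility tests and the size of $\Omega$ are both at most $N^{O(\log N\log^4K)}$. The set $\Omega$ does not depend on $g$.*

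*Proof.* The inclusions follow from the definition of $\Phi$ and Theorem 1.1. The function $g$ is used only in Step 3.

*Cost.* Every recursive call receives a list of size at most $\frac23|\mathcal Q|$. In Step B this holds by construction. In Step D each half meets more than $\frac23|\mathcal Q|$ members, so more than $\frac13|\mathcal Q|$ members meet both halves.

A full list therefore becomes empty within $\lfloor D\log_{3/2}N\rfloor+1$ levels. The depth of the recursion is at most

$$L=r(r+1)\big(\lfloor r^2\log_{3/2}N\rfloor+1\big)=O(r^4\log N).$$

A hyperplane used in Step B no longer cuts $R$ afterwards, so each call has at most $|\mathcal H|$ children. There are at most $(|\mathcal H|+1)^L\le N^{2L}$ calls.

A call scans the hyperplanes at most $|\mathcal H|+2$ times, and a scan needs at most $2|\mathcal H|(N^D+1)$ tests. Step C needs at most $|\mathcal H|$ further tests: for each hyperplane not containing $X$, choose an open side that keeps the system feasible. The total is $N^{2L+O(D)}$ tests. A point created in Step C is doubled at most $L$ times, so $|\Omega|\le2^LN^{2L}$. Both bounds have the asserted form.

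*Detection.* We prove the following statement.

> (∗) If $u\in F(\mathbf R^n)$ is not identically zero but vanishes on $\Omega$, then there are $r(r+1)$ consecutive rounds, starting at $(\mathbf R^n,\mathbf R^n)$, after which $\Delta u$ is nonzero somewhere on the final region.

We descend through the recursion and maintain two conditions: the current function is nonzero somewhere on the current region, and it vanishes at all points returned by the current call. Both hold at the start. Consider a call that does not return in Step A.

At an iteration of Step B, if the function is nonzero somewhere on $R'$, we make the side move to $R'$ and enter that recursive call. Otherwise the function is nonzero somewhere on the other half, since no generic point of $X$ lies on $H$. We then make the side move to that half and stay in the current call.

If we reach Step C, the current function vanishes at $v$, so it is nonconstant on $R$. By Lemma 2.1, its jump across some $H$ that cuts $R$ is nonzero somewhere on $R\cap H$. We make this wall move and enter the corresponding call in Step D. The jump vanishes at every point $y$ returned by that call, because the function vanishes at both points $y\circ(\pm v)$. So both conditions are preserved.

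The descent ends at a call that returns in Step A. A cone is dropped from the list only when a move removes it, and the list has been emptied $r(r+1)$ times. This proves (∗).

*Completeness.* Suppose that $|S|<K$. Let $q$ be a polynomial of degree at most $r$ that vanishes on $S$. Then $q(\Phi)$ vanishes on $\Omega$. Since $r\le D$, statement (∗) and Theorem 2.1(i) show that $q(\Phi)$ is identically zero, so $q$ vanishes on $G$. Consequently,

$$h_r(G)\le|S|<K\le2^r\le\binom{2r}{r}.$$

Theorem 2.1(ii) now applies. Together with (∗), it shows that no $u_\xi$ with $\xi\in G$ vanishes on all of $\Omega$. Hence $S=G$. ∎

**Remark.** Each test concerns a homogeneous system of at most $N^2$ weak or strict inequalities with coefficient vectors in $\mathcal B$. Replacing "$<0$" by "$\le-1$" turns it into a linear programming feasibility problem. Only sign vectors pass between calls, so there is no growth of numerical data. For rational $a_{ij}$ and $c_i$, the bit complexity is therefore (1.4) times a polynomial in the input length.

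**Corollary 2.1.** *(i) Without knowing $|G|$ in advance, one can list $G$ with $N^{O(\log N\log^4(2|G|))}$ linear feasibility tests.*

*(ii) If all $f_{ij}$ are affine, or if $f$ is Clarke regular at $\bar x$, then $\partial f(\bar x)=\operatorname{co}G$. In these cases the list determines the whole generalized gradient, and one more linear program decides whether $0\in\partial f(\bar x)$.*

*(iii) Theorem 2.2 and part (i) also hold for vector-valued $g$. Here $G$ is the set of Jacobians given by the consistent tuples, and $\partial f(\bar x)$ is the Clarke generalized Jacobian.*

*Proof.* (i) Run Algorithm 2.1 with $K=2,4,8,\dots$ until $|S|<K$. This happens for some $K\le2|G|$, and then $S=G$.

(ii) These identities are standard. Suppose that the $f_{ij}$ are affine. Let $x$ be near $\bar x$, with $x-\bar x$ generic in $\mathbf R^n$. In a neighbourhood of $x$, the function $f$ equals the smooth composition given by the tuple that $x-\bar x$ selects. The limits of $\nabla f(x)$ along such points therefore form exactly $G$. The excluded points form a null set, so [2, Theorem 2.5.1] gives $\partial f(\bar x)=\operatorname{co}G$.

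If $f$ is regular at $\bar x$, then (1.3) is the support function of $\partial f(\bar x)$. Being convex, it is the maximum of its linear pieces, and hence it is also the support function of $\operatorname{co}G$.

(iii) Since $G$ is finite, there is a vector $\lambda$ such that $M\mapsto M^T\lambda$ is injective on $G$. Apply Theorem 2.2 to the outer function $\lambda^Tg$. The set $\Omega$ does not depend on $\lambda$, so it selects at least $\min\{K,|G|\}$ distinct Jacobians. The inclusion $G\subset\partial f(\bar x)$ follows from $\partial[f'(\bar x;\cdot)](0)\subset\partial f(\bar x)$, which holds for piecewise $C^1$ maps [16, Lemma 2]. ∎

It is natural to ask whether $|G|$ can be replaced in the bound by the number of vertices of $\operatorname{co}G$. The next proposition shows that this is unlikely.

**Proposition 2.1.** *Suppose that, for linear $g$ and $f_{ij}$ with integer coefficients, the vertices of $\partial f(0)$ can be listed in time quasi-polynomial in the input length and the number of vertices. Then every problem in NP has a quasi-polynomial algorithm.*

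*Proof.* We use the NP-complete problem of deciding whether a graph on $\{1,\dots,d\}$, with $\beta\ge1$ edges, has a cut of size at least $\kappa$, where $1\le\kappa\le\beta$. Write $t^+=\max\{0,t\}$ and define

$$f(x_0,\dots,x_d)=x_0^++\sum_{(i,j)}\big(\min\{x_0,x_i,-x_j\}\big)^++\kappa\min\Big\{0,\ x_0+2\beta\max_{1\le i\le d}|x_i|\Big\},$$

where the sum is over ordered pairs of adjacent vertices. The identity $t=t^++\min\{0,t\}$ rewrites $f$ as a signed sum of maxima of linear forms, of polynomial size.

On $x_0<0$, the gradients are $0$ and $\kappa(1,\pm2\beta e_i)$, where the $e_i$ are the coordinate vectors. Their convex hull is

$$Q=\{(\sigma,\eta)\mid \|\eta\|_1\le2\beta\sigma,\ \sigma\le\kappa\},$$

which has $2d+1$ vertices.

At a generic point with $x_0>0$, the gradient $(\sigma,\eta)$ satisfies $\|\eta\|_1\le2\beta$, and $\sigma-1$ counts the adjacent pairs with $x_i>x_0$ and $x_j<-x_0$. So $\sigma\ge1$, and the largest value of $\sigma-1$ is the size of a maximum cut. Hence $\partial f(0)=Q$ if and only if there is no cut of size at least $\kappa$.

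Run the assumed algorithm for the time allowed for $2d+1$ vertices, and check whether it stops with the vertices of $Q$. This decides the cut problem. ∎

**Example 2.1.** Let $n\ge4$ be even, let $\bar x=0$, and put

$$\begin{aligned}f(x)={}&\sum_{l=1}^n\max_{j\ne l}x_j-(n-1)\max_jx_j\\&+\sum_{t=1}^{n/2}\Big(|x_{2t-1}+x_{2t}|+|x_{2t-1}-x_{2t}|-2\max\{\pm x_{2t-1},\pm x_{2t}\}\Big).\end{aligned}$$

Each absolute value is read as a maximum of two linear forms, so $N=n^2+4n$. The $n$ forms $x_{2t-1}\pm x_{2t}$ are linearly independent. There are therefore at least $2^n$ consistent tuples, and any method that visits all of them takes exponential time.

The second line vanishes identically, because $|a+b|+|a-b|=2\max\{|a|,|b|\}$. The first line equals the second largest coordinate of $x$. This function is not convex, since $f(e_1)=f(e_2)=0$ while $f((e_1+e_2)/2)=1/2$.

Here $G=\{e_1,\dots,e_n\}$. Without being told either identity, Algorithm 2.1 with $K=n+1$ lists these vectors and certifies that

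$$\partial f(0)=\operatorname{co}\{e_1,\dots,e_n\},$$

using $2^{O(\log^6n)}$ feasibility tests.
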